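# Necessary and sufficient conditions for the Bernstein-von Mises theorem at almost every parameter

Claude

*Autonomous unpublished manuscript*

## 1. Introduction

This paper concerns a question of David Blackwell, reported in Le Cam (1986a): exactly when can posterior distributions be approximated by Gaussian ones? Le Cam's report contains three partial answers. Its Theorem 1, for i.i.d. observations and the rate $\sqrt n$, assumes differentiability in quadratic mean and the existence of tests. Its Theorem 2 is an equivalence, but the priors must be nearly translation invariant, and the existence of estimates with the right rate is one of the conditions. Its Theorem 4 allows other rates and random covariances, under sufficient conditions that include bounds on a metric dimension.

Sufficient conditions have since been given in many forms; see van der Vaart (1998, Theorem 10.1), Miller (2021) and Brunel (2026). The closest converse we know is that of Ghosal, Ghosh and Samanta (1995). They assume the conditions of Ibragimov and Has'minskii (1981), including convergence of the likelihood ratio process and bounds on its tails. They then characterize convergence of the centered posterior to a fixed limit in terms of the limit process.

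We answer the question for i.i.d. observations from a dominated family indexed by $\mathbb R^k$, at almost every parameter value for the prior. The prior is an arbitrary probability measure. No continuity, identifiability, contiguity or testing assumption is made. The approximating Gaussian measures may have random centers and covariances. They are only required to stay bounded and nondegenerate after some nonrandom linear magnification about the true value.

Theorem 1 says that such an approximation exists if and only if three conditions hold:

1. The prior has the doubling property on Hellinger balls.
2. The prior, reweighted by $e^{-nh^2}$ where $h$ is the Hellinger distance, is mutually contiguous to a shrinking Gaussian sequence.
3. Third differences of the log density are negligible.

These conditions involve only the prior and the distribution of *one* observation. Theorem 2 is a version at a prescribed point, under additional assumptions. Proposition 3 shows that, for consistent and approximately Gaussian posteriors, our boundedness requirement is almost everywhere equivalent to doubling. Theorem 3 treats nonrandom covariances, where the criterion involves only the prior and the Hellinger distances. An example shows that no criterion of that kind exists for random covariances.

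The main new step is the proof of necessity in Section 6. It recovers the Hellinger geometry of the family from the shape of the posterior, by comparing different sample sizes. The auxiliary lemmas use known ideas: the martingale argument of Doob (1949), the affinity bounds of Le Cam (1973) and Birgé (1983) in the form used by Walker (2004), and the self-correction of polynomials of Rubinfeld and Sudan (1996). We do not treat dependent or non-identically distributed observations.

## 2. Notations and formulation of the problem

Let $p_t(x)$, $t\in\mathbb R^k$, be jointly measurable probability densities with respect to a $\sigma$-finite measure $\nu$ on a countably generated $\sigma$-field. A family given only on a Borel subset of $\mathbb R^k$ is extended by a fixed density. The prior $\mu$ is a probability measure on $\mathbb R^k$. Its singular part is carried by a Lebesgue null set $N$. Its absolutely continuous part has density $f$, with $f=0$ on $N$.

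Fix $\theta$. The symbols $P$ and $E$ refer to independent observations $X_1,X_2,\dots$ with density $p_\theta$. Put
$$L_n(t)=\prod_{j\le n}\frac{p_t(X_j)}{p_\theta(X_j)},\qquad m_n=\int L_n\,d\mu,\qquad F_n(dt)=\frac{L_n(t)\,\mu(dt)}{m_n},\qquad \bar F_n=EF_n .$$
If $m_n=0$, let $F_n$ be a fixed point mass.

A *rate* is a nonrandom sequence of invertible matrices $\delta_n\to0$, which may depend on $\theta$. We write $\Phi_n=\mathcal N(\theta,\delta_n\delta_n')$ and $w_n=|\det\delta_n|$. The *local coordinate* of $t$ is $u=\delta_n^{-1}(t-\theta)$. The norm of a measure is its $L_1$-norm.

**Definition.** The point $\theta$ is a *Bernstein-von Mises point with rate $\delta_n$* if there are statistics $T_n$ and $\Gamma_n$, the latter positive definite, such that
$$\|F_n-\mathcal N(T_n,\Gamma_n^{-1})\|\to0\quad\text{in probability},\tag{2.1}$$
$$\delta_n^{-1}(T_n-\theta),\quad \delta_n'\Gamma_n\delta_n,\quad(\delta_n'\Gamma_n\delta_n)^{-1}\quad\text{are bounded in probability}.\tag{2.2}$$

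The problem is to identify these points. The statistics can be chosen without reference to $\theta$, by taking a nearly best approximation to $F_n$ among Gaussian measures with rational parameters.

We write $\bowtie$ for mutual contiguity, and call $\|G\wedge G'\|$ the *overlap* of two measures. For sequences $\mathcal N(a_n,\alpha_n\alpha_n')$ and $\mathcal N(b_n,\beta_n\beta_n')$ on $\mathbb R^k$, three properties are equivalent: mutual contiguity, overlap bounded away from zero, and boundedness of the *relative parameters* $\alpha_n^{-1}(b_n-a_n)$, $\alpha_n^{-1}\beta_n$, $\beta_n^{-1}\alpha_n$. In particular (2.1) and (2.2) imply $\bar F_n\bowtie\Phi_n$.

Let $\gamma$ be the standard Gaussian measure. Convergence *in measure* refers to $\gamma$ or its powers; it then holds for every finite absolutely continuous measure.

A *quadratic* is a polynomial of degree at most two. If a quadratic is bounded by $M$ on a subset of volume at least $a>0$ of a fixed ball, its coefficients are bounded by $CM$, where $C$ depends only on $a$ and the ball. This follows by compactness, since a nonzero polynomial vanishes only on a null set.

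## 3. Necessary and sufficient conditions for the i.i.d. case

Let $h^2(s,t)=\frac12\int(\sqrt{p_s}-\sqrt{p_t})^2d\nu$. Put $B(\theta,r)=\{t:h(\theta,t)\le r\}$ and $V(\theta,r)=\mu[B(\theta,r)]$. Define nonrandom probability measures
$$Q_n(dt)=Q_{\theta,n}(dt)=Z_n^{-1}e^{-nh^2(\theta,t)}\mu(dt).$$
Priors localized in a similar way occur in the risk bounds of Zhang (2006).

We allow a real random variable $Y$ to be undefined on some event, and set $e^{izY}=0$ there. A sum is undefined when one of its terms is. Statements such as $|Y|\le M$ include the requirement that $Y$ be defined. Let
$$d(Y)=\sup_{0\le z\le1}|1-Ee^{izY}|.$$
For an everywhere defined $Y$, this is within constant factors of $E\min(1,Y^2)+|E\sin Y|$. We apply it to the following function of one observation, undefined where one of the four densities vanishes:
$$\Delta(s,t)=\log p_s-3\log p_{(2s+t)/3}+3\log p_{(s+2t)/3}-\log p_t .$$

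The conditions are as follows.

**(D1)** There is a finite $c$ such that $V(\theta,2r)\le cV(\theta,r)$ for all $r>0$.

**(D2)** $Q_n\bowtie\Phi_n$.

**(D3)** $n\,d[\Delta(s,t)]\to0$ in $Q_n\times Q_n$ probability.

**Theorem 1.** *There is a $\mu$-null set outside which the following holds for every rate $\delta_n$. The point $\theta$ is a Bernstein-von Mises point with rate $\delta_n$ if and only if (D1), (D2) and (D3) are satisfied.*

At a prescribed point we use three further conditions.

**(E1)** $\bar F_n[B(\theta,r)]\to1$ for every $r>0$.

**(E2)** For some $a\in(0,\infty)$, $f\to a$ in $\Phi_n$ probability.

**(E3)** There is a Borel set $K$ with $\bar F_n(K)\to1$ and the following property. For each $\epsilon>0$ there is a $J(\epsilon)$ such that, for all small $r$, the set $K\cap B(\theta,r)$ has a partition into at most $J(\epsilon)$ Borel sets of $h$-diameter at most $\epsilon r$.

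**Theorem 2.** *Let $\theta$ and a rate $\delta_n$ satisfy (E1) and (E2). If $\theta$ is a Bernstein-von Mises point with this rate, then (D1) to (D3) hold. If (E3) is also satisfied, the converse is true.*

The proofs occupy Sections 4 to 6.

To compare with Theorem 1 of Le Cam (1986a), take an interior point satisfying his assumptions. His consistency step allows one to restrict the prior to a neighborhood where $h(\theta,t)$ is of the order of $|t-\theta|$. All six conditions then hold with $\delta_n=n^{-1/2}I$. Differentiability is thus one way of checking them. Section 7 describes others.

## 4. The global and semi-local steps

Write $B_n(b)=B(\theta,b/\sqrt n)$ and $v_n=V(\theta,1/\sqrt n)$.

**Lemma 1.** *(a) $E|L_n(s)-L_n(t)|\le3\sqrt n\,h(s,t)$.*

*Let $\mu(A)>0$ and $Y_n=\mu(A)^{-1}\int_AL_n\,d\mu$.*

*(b) If every mixture of the $p_t$, $t\in A$, is at Hellinger distance at least $r$ from $p_\theta$, then $E\sqrt{Y_n}\le e^{-nr^2}$.*

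*(c) If $A\subset B_n(b)$ and $n\ge2b^2$, then $P(Y_n\ge\kappa)\ge\kappa$ for $\kappa=e^{-4b^2}/4$.*

*Proof.* The $L_1$-distance is at most $2\sqrt2$ times the Hellinger distance, whose square is subadditive over products. This gives (a).

For (b), note that $Y_j=Y_{j-1}q(X_j)/p_\theta(X_j)$, where $q$ is a mixture over $A$ determined by the earlier observations. Take successive conditional expectations of square roots.

In (c), concavity gives $E\sqrt{Y_n}\ge(1-b^2/n)^n\ge e^{-2b^2}$, while $EY_n\le1$. Apply the Paley-Zygmund inequality to $\sqrt{Y_n}$. ∎

Let $K_c$ be the set of points satisfying (D1) with the constant $c$, and let $\beta=\log_2c$. For $t\in K_c$ one has $V(t,r)>0$ and
$$V(t,br)\le c\,b^\beta V(t,r),\qquad b\ge1.\tag{4.1}$$
Summation over the shells $j<\sqrt n\,h\le j+1$ shows that the normalizing constant of $Q_{t,n}$ is of the order of $V(t,1/\sqrt n)$. It also shows that the mass of $Q_{t,n}$ outside $B(t,b/\sqrt n)$ tends to zero as $b\to\infty$. Both statements are uniform in $n$ and $t\in K_c$. Hence, for any $t_n\in K_c$,
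$$Q_{t_n,n}(A_n)\to0\iff\frac{\mu[A_n\cap B(t_n,b/\sqrt n)]}{V(t_n,1/\sqrt n)}\to0\ \text{ for every }b.\tag{4.2}$$

**Lemma 2.** *Under (D1), $v_n/m_n$ is bounded in probability. If in addition*
$$\lim_{b\to\infty}\limsup_n\bar F_n[B_n(b)^c]=0,\tag{4.3}$$
*then $m_n/v_n$ is bounded in probability and $\bar F_n\bowtie Q_n$.*

*Proof.* Since $L_n(\theta)=1$, Lemma 1(a) gives $P\{m_n<\frac12\mu[B_n(\epsilon)]\}\le6\epsilon$. With (4.1), this proves the first assertion.

When $F_n[B_n(b)]\ge\frac12$, one has $m_n\le2\int_{B_n(b)}L_nd\mu$, and this bound has expectation $O(v_n)$. So (4.3) gives the second assertion.

If $Q_n(A_n)\to0$, the integral of $L_n$ over $A_n\cap B_n(b)$ has expectation $o(v_n)$. Hence $\bar F_n(A_n)\to0$ by (4.3). If $Q_n(A_n)\not\to0$, then $\mu[A_n\cap B_n(b)]\ge\epsilon v_n$ along a subsequence, for some $b$ and $\epsilon$. By Lemma 1(c), $F_n(A_n)\ge\kappa\epsilon v_n/m_n$ with probability at least $\kappa$. Hence $\bar F_n(A_n)\not\to0$. ∎

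**Lemma 3.** *Conditions (D1), (E1) and (E3) imply (4.3) and the following property.*

**(U)** *For each $\epsilon>0$ there is an $\eta>0$ such that, for large $n$, with probability at least $1-\epsilon$, every set $A$ with $Q_n(A)\le\eta$ satisfies $F_n(A)\le\epsilon$.*

*Proof.* Suppose the partitions for $\epsilon=1/4$ exist when $r\le r_0$. Let $S_j=K\cap B_n(j+1)\setminus B_n(j)$, where $j\ge1$ and $j+1\le r_0\sqrt n$. Divide $S_j$ into at most $J(1/4)$ pieces of diameter at most $j/(2\sqrt n)$. Hellinger balls of densities are convex, so the mixtures over one piece are at distance at least $j/(2\sqrt n)$ from $p_\theta$. By Lemma 1(b) and (4.1),
$$E\Big[v_n^{-1}\int_{S_j}L_n\,d\mu\Big]^{1/2}\le J(1/4)\,[c(j+1)^\beta]^{1/2}e^{-j^2/4}.$$
The right side is summable. For integer $b$, the shells with $j\ge b$ cover $K\cap B(\theta,r_0/2)\setminus B_n(b)$. Since $v_n/m_n$ is bounded in probability, (4.3) follows.

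Next divide $K\cap B_n(b)$ into at most $J(\zeta)$ pieces $C_i$ of diameter at most $\zeta b/\sqrt n$, and choose $t_i\in C_i$. Simultaneously for all $A$,
$$\int_{A\cap K\cap B_n(b)}L_n\,d\mu\le e^{b^2}Z_nQ_n(A)\sum_iL_n(t_i)+\sum_i\int_{C_i}|L_n-L_n(t_i)|\,d\mu .$$
The first sum has expectation at most $J(\zeta)$. The second has expectation at most $3\zeta b\,\mu[B_n(b)]$. Divide by $m_n$, and choose first $b$, then $\zeta$, then $\eta$. ∎

Call the posterior *consistent* at $\theta$ if $\bar F_n$ converges weakly to the point mass at $\theta$.

**Lemma 4.** *Fix a countable class $\mathcal C$ of Borel sets. For $\mu$-almost every $\theta$:*

*(a) Condition (E1) holds, and (D1) implies (E3).*

*(b) If the posterior is consistent, then $\bar F_n(A)\to1_A(\theta)$ for all $A\in\mathcal C$. If moreover $\bar F_n(N)\to0$, then $f(\theta)>0$ and $f\to f(\theta)$ in $\bar F_n$ probability.*

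*Proof.* Use the joint law of $\theta$ and the observations. The law of large numbers recovers the integrals of $p_\theta$ over a countable generating algebra. These determine the element $\sqrt{p_\theta}$ of the separable space $L_2(\nu)$ in a Borel way, since a continuous injection between Polish spaces has a Borel inverse.

Let $A$ be the inverse image of a Borel set under $t\mapsto\sqrt{p_t}$. Martingale convergence and Fubini's theorem give $\bar F_n(A)\to1$ for almost every $\theta\in A$. A countable base of $L_2(\nu)$ then yields (E1).

The sets $K_c$, for integer $c$, are also such inverse images, because rational $r$ suffice in (D1). Let $\theta\in K_c$ and $\epsilon\le1$. Take points $t_i\in K_c\cap B(\theta,r)$ at mutual distances larger than $\epsilon r/2$. The balls $B(t_i,\epsilon r/4)$ are disjoint subsets of $B(\theta,2r)$, which is contained in each $B(t_i,3r)$. By (4.1) there are at most $c(12/\epsilon)^\beta$ of them. A maximal family gives (E3) with $K=K_c$.

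For (b), add to $\mathcal C$ the set $N$ and the sets $\{a<f<a'\}$ with $a,a'$ rational. Let $F_\infty$ be the conditional law of the parameter given all the observations. For almost every $\theta$, almost surely, $F_n\to F_\infty$ weakly and on each set of $\mathcal C$. Consistency forces $F_\infty$ to be the point mass at $\theta$. Finally, $f>0$ at $\mu$-almost every point outside $N$. ∎

## 5. The local step

**Lemma 5.** *Let $S_m$ be the sum of $m$ independent copies of $Y$.*

*(a) For any $Y'$ on the same space, $\sqrt{d(Y+Y')}\le\sqrt{d(Y)}+\sqrt{d(Y')}$.*

*(b) Let $0<\epsilon\le1/6$, $M>0$ and $P(|S_n|\le M)\ge1-\epsilon$. Then $n\,d(Y)\le6\epsilon\lceil M/\epsilon\rceil^2$. Also $P(|S_m|\le M/\epsilon)\ge1-84\epsilon$ for all $m\le2n$.*

*(c) If $Y$ depends on $n$, then $S_n\to0$ in probability if and only if $n\,d(Y)\to0$.*

*Proof.* If $|a|\le1$, then $E|1-a|^2\le2|1-Ea|$. Use the identity $1-ab=(1-a)+(1-b)-(1-a)(1-b)$ and Schwarz's inequality. For $|a|,|b|\le1$ this gives
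$$|1-Eab|^{1/2}\le|1-Ea|^{1/2}+|1-Eb|^{1/2},\tag{5.1}$$
and hence (a).

In (b), let $\phi(z)=Ee^{izY}$. On $[0,\epsilon/M]$ one has $|1-\phi^n|\le3\epsilon\le\frac12$. The continuous logarithm of $\phi$ that is real at zero therefore satisfies $n|\log\phi|\le6\epsilon$. Its real part is nonpositive, so $n|1-\phi|\le6\epsilon$ on this interval. Inequality (5.1) extends the bound to $[0,1]$ as stated.

Next, $|1-\phi^m|\le12\epsilon$ on $[0,\epsilon/M]$. Average the real part over this interval and use
$$1-\frac{\sin y}{y}\ge\frac17\min(1,y^2).\tag{5.2}$$
This completes (b).

For (c), take $M=\epsilon$ in (b). Conversely, $n\,d(Y)\to0$ gives $\phi^n\to1$ on $[0,1]$. ∎

In particular, under (D2), condition (D3) is equivalent to
$$\sum_{j\le n}\Delta(s,t)(X_j)\to0\quad\text{in }P\times\Phi_n\times\Phi_n\text{ probability}.\tag{5.3}$$

We shall use Whitney's inequality in the following form (Brudnyi 1970; Dekel and Leviatan 2004). If $\psi$ is integrable on a Euclidean ball, its $L_1$-distance to the quadratics is at most a constant times $\sup_y\|\psi(\cdot)-3\psi(\cdot+y)+3\psi(\cdot+2y)-\psi(\cdot+3y)\|_1$. Each norm is taken over the set where all four arguments lie in the ball.

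**Lemma 6.** *Let $\ell_n$ be real Borel functions on $\mathbb R^k$ such that*
$$e_n(x,y)=\ell_n(x)-3\ell_n(x+y)+3\ell_n(x+2y)-\ell_n(x+3y)\to0$$
*in measure. Then there are quadratics $q_n$ such that $\ell_n-q_n\to0$ in measure.*

*Proof.* Let $(\alpha_0,\dots,\alpha_3)=(-1,3,-3,1)$ and $A_n(x,y)=\sum_{i=1}^3\alpha_i\ell_n(x+iy)$. Let $v,w$ be independent with law $\gamma$. Then
$$A_n(x,v)-A_n(x,w)=\sum_{i=1}^3\alpha_i[e_n(x+iv,w)-e_n(x+iw,v)].$$
This tends to zero in probability, uniformly for bounded $x$.

Let $\psi_n(x)$ be the smallest median of $A_n(x,v)$. It is a Borel function. It is locally bounded, since for bounded $x$ the laws of $x+iv$ are all smaller than one finite measure. By the symmetrization inequality, $A_n(x,v)-\psi_n(x)\to0$ in probability, uniformly for bounded $x$. The same is then true with $v+jw$ in place of $v$. Since $\ell_n(x)=A_n(x,v)+e_n(x,v)$, we get $\ell_n-\psi_n\to0$ in measure.

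Now use the identity
$$\sum_{j=0}^3\alpha_jA_n(x+jy,v+jw)=-\sum_{i=1}^3\alpha_ie_n(x+iv,y+iw).$$
It shows that the nonrandom quantity $\sum_j\alpha_j\psi_n(x+jy)$ tends to zero, uniformly for bounded $x$ and $y$. Apply Whitney's inequality on balls whose radii increase sufficiently slowly. ∎

**Proposition 1.** *Under (D1) to (D3) and (E1) to (E3), $\theta$ is a Bernstein-von Mises point with rate $\delta_n$.*

*Proof.* Let $\tilde F_n$ be the posterior in local coordinates. By Lemma 3 and (D2), property (U) holds with $\tilde F_n$ and $\gamma$ in place of $F_n$ and $Q_n$. The absolutely continuous part of $\tilde F_n$ has density
$$\pi_n(u)=w_nf(\theta+\delta_nu)L_n(\theta+\delta_nu)/m_n.\tag{5.4}$$

By (5.3), $\log L_n(\theta+\delta_nu)$ is finite with $P\times\gamma$ probability tending to one. Replace it by zero elsewhere. Every subsequence has a further one along which Lemma 6 applies almost surely. Together with (E2), this gives random quadratics $q_n$ such that $\log\pi_n-q_n\to0$ in $P\times\gamma$ probability. They can be selected measurably among those with rational coefficients.

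Choose $\eta_n\to0$ so that the sets $A_n=\{|\log\pi_n-q_n|>\eta_n\}$ satisfy $\gamma(A_n)\to0$ in probability. These sets contain $\{\pi_n=0\}$, so they carry the singular part of $\tilde F_n$. By (U), $\tilde F_n(A_n)\to0$ in probability.

We show that the coefficients of $q_n$ are bounded in probability. Take $\epsilon\le1/4$ and the corresponding $\eta$ in (U). Let $D$ be a Euclidean ball, of volume $|D|$, with $\gamma(D^c)\le\eta/3$. Put $M=3/\eta$, so that $\gamma\{\pi_n>M\}\le\eta/3$. For large $n$, with probability at least $1-2\epsilon$, the set $D\cap\{\pi_n\le M\}\setminus A_n$ has posterior mass at least $3/4$. Its part where $\pi_n\ge1/(4|D|)$ then has volume at least $1/(2M)$. On that part $|q_n|$ is bounded by a constant, which bounds the coefficients.

It follows that $\int_D|\pi_n-e^{q_n}|\,du\to0$ in probability for every ball $D$. Thus every limit in distribution $q$ of the $q_n$ satisfies $\int e^qdu\le1$, and so has a negative definite Hessian. With probability as close to one as we wish, $q_n$ therefore stays, for large $n$, in a compact set of quadratics with negative definite Hessians.

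Both $e^{q_n}du$ and $\tilde F_n$ consequently have small mass outside large balls. Hence $\|\tilde F_n-e^{q_n}du\|\to0$ in probability. Normalizing $e^{q_n}$ gives (2.1) and (2.2). ∎

## 6. The necessity of the conditions

The posterior controls only ratios $L_n(s)/L_n(t)$ for typical $s$ and $t$. It gives no direct information on the density at the single point $\theta$. We reach that point by a chain of typical points for the sample sizes $n,2n,4n,\dots$.

**Proposition 2.** *Let $\theta$ be a Bernstein-von Mises point with rate $\delta_n$, satisfying (E1) and (E2). Then (D1) to (D3) hold, and $v_n/w_n$ is bounded away from zero and infinity.*

*Proof.* Let $g_n$ be the density, in local coordinates, of the Gaussian measure in (2.1). By (2.1), (2.2), (5.4) and (E2),
$$\log L_n(\theta+\delta_nu)=\log\frac{m_n}{aw_n}+\log g_n(u)+o(1)\tag{6.1}$$
in $P\times\gamma$ probability. Since $\log g_n$ is quadratic, (5.3) holds.

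Put $Y(s,t)=\log p_s-\log p_t$, undefined where either density vanishes, and $\Lambda_m(s,t)=\sum_{j\le m}Y(s,t)(X_j)$. By (6.1), $\Lambda_n(s,t)$ is bounded in $P\times\Phi_n\times\Phi_n$ probability. Apply Lemma 5(b) conditionally on $(s,t)$. It gives an $M'$ such that, for large $n$ and all $m\le2n$,
$$(P\times\Phi_n\times\Phi_n)\{|\Lambda_m|\le M'\}\ge\tfrac12.\tag{6.2}$$

*Step 1: $\Phi_n\bowtie\Phi_{2n}$.* Let $R(n,m)=\max(\|\delta_m^{-1}\delta_n\|,\|\delta_n^{-1}\delta_m\|)$, with operator norms.

The measure $F_{n+1}$ is obtained from $F_n$ by multiplying by $\rho(t)=p_t(X_{n+1})/p_\theta(X_{n+1})$ and normalizing. By (E1),
$$E\int|\rho-1|\,dF_n\le3\int h(\theta,t)\,\bar F_n(dt)\to0 .$$
Thus $\|\bar F_{n+1}-\bar F_n\|\to0$, so $\Phi_n\bowtie\Phi_{n+1}$. Hence $R(n,n+1)\le R_0$ for some $R_0$.

Suppose that $R(n,2n)$ is unbounded, and fix $R>1$. For infinitely many $n$ there is a first $m\in(n,2n]$ with $R(n,m)>R$. For that $m$ one has $R(n,m)\le RR_0$. Exchanging the names of the indices if necessary, we obtain pairs tending to infinity such that
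$$m\le2n,\qquad\|\delta_m^{-1}\delta_n\|>R,\qquad R(n,m)\le RR_0 .$$

Along these pairs $\Phi_n\bowtie\Phi_m$. So (6.1), at the index $m$, applies to points drawn from $\Phi_n$. Up to a term tending to zero in probability, $\Lambda_m(\theta+\delta_nu,t)$ is therefore a quadratic in $u$ with Hessian $-\delta_n'\Gamma_m\delta_n$.

By (2.2) there is a $\sigma>0$, independent of $R$, such that $\delta_m'\Gamma_m\delta_m\ge\sigma I$ with probability at least $3/4$ for large $m$. On that event the Hessian has norm at least $\sigma R^2$. A quadratic $q$ whose Hessian has norm $A$ satisfies $\gamma\{|q|\le M\}\le2\sqrt{M/A}$, as one sees on lines parallel to a principal axis. The upper limit of the probability in (6.2) is thus at most
$$\tfrac14+2\sqrt{(M'+1)/(\sigma R^2)}.$$
For large $R$ this is a contradiction.

*Step 2: $nh^2(\theta,s)$ is bounded in $\Phi_n$ probability.* By Step 1 and Lemma 5(b), $n\,d[Y(s,t)]$ is bounded in $\Phi_n\times\Phi_{2n}$ probability. Given $\epsilon\le1/4$, choose $M$ so that it exceeds $M$ with probability at most $\epsilon/4$ for large $n$. Then the sets
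$$C_n=\big\{s:\ \Phi_{2n}\{t:n\,d[Y(s,t)]>M\}\le\tfrac14\big\}$$
satisfy $\Phi_n(C_n)\ge1-\epsilon$. By (E1) there are $r_n\to0$ with $\Phi_n[B(\theta,r_n)]\to1$.

For large $n$ and any $s\in C_n$, there is consequently a $t\in C_{2n}\cap B(\theta,r_{2n})$ with $d[Y(s,t)]\le M/n$. Indeed, each of the three requirements excludes a set of $\Phi_{2n}$ measure at most $1/4$. By iteration we find $t_0=s,t_1,t_2,\dots$ such that
$$d[Y(t_i,t_{i+1})]\le\frac{M}{2^in},\qquad h(\theta,t_i)\to0 .$$
By Lemma 5(a), the sums $Y_j=\sum_{i<j}Y(t_i,t_{i+1})$ satisfy $d(Y_j)\le12M/n$.

Consider the bounded continuous function
$$\chi(y)=-\tfrac12\sin y+11\Big(1-\frac{\sin y}y\Big),$$
and give it the value $11$ at an undefined argument. Since $1-\sin y/y=\int_0^1(1-\cos zy)\,dz$, one has $E\chi(Y)\le12\,d(Y)$.

Also $\chi(y)\ge1-e^{y/2}$. For $|y|>1$ this holds because $\chi\ge1$ by (5.2). For $|y|\le1$ it follows from (5.2) and $1-e^{y/2}\le-\frac12\sin y+|y|^3/12$.

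Where all the $p_{t_i}$ are positive, $Y_j\to\log(p_s/p_\theta)$ in probability. Elsewhere $Y_j$ is eventually undefined. Bounded convergence gives, for every $s\in C_n$,
$$h^2(\theta,s)=E\big[1-\sqrt{p_s/p_\theta}\big]\le\lim_jE\chi(Y_j)\le144M/n .$$
This proves Step 2. Since $\bar F_n\bowtie\Phi_n$, it also proves (4.3).

*Step 3: the prior mass of balls.* By Step 2 and (E2), there is a $b_0$ such that $V(\theta,b_0/\sqrt n)/w_n$ is bounded away from zero for large $n$.

On the other hand $EL_n(t)\le1$, so (6.1) shows that $m_n/w_n$ is bounded in probability. Lemma 1(c), applied to $A=B_n(b)$, then gives $V(\theta,b/\sqrt n)=O(w_n)$ for every $b$.

For small $r$, choose $n$ with $b_0/\sqrt n\le r\le2b_0/\sqrt n$. Then
$$V(\theta,2r)\le V(\theta,4b_0/\sqrt n)\le Cw_n\le C'V(\theta,r).$$
For the remaining $r$, $V(\theta,r)$ is bounded below. This proves (D1) and the assertion about $v_n/w_n$. Lemma 2 gives $Q_n\bowtie\bar F_n\bowtie\Phi_n$, which is (D2). Finally (5.3) gives (D3). ∎

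*Proof of Theorems 1 and 2.* Theorem 2 is the combination of Propositions 1 and 2.

For Theorem 1, take $\theta$ outside the null set of Lemma 4. If $\theta$ is a Bernstein-von Mises point, then $\bar F_n\bowtie\Phi_n$. If (D1) and (D2) hold, the same conclusion follows from Lemmas 4(a), 3 and 2. In either case the posterior is consistent and $\bar F_n(N)\to0$. Lemma 4(b) then gives (E2), and Theorem 2 applies. ∎

One may ask how much is excluded by the restriction (2.2). Theorem 1 shows that, almost everywhere, (2.1) and (2.2) force doubling. There is a converse.

**Proposition 3.** *For $\mu$-almost every $\theta$ the following holds. If the posterior is consistent, and (2.1) and (D1) are satisfied, then (2.2) holds for some rate.*

*Proof.* The conclusions of Lemma 2 hold, by Lemmas 3 and 4. Take a second, independent sample, and mark its quantities by a star. By Lemma 1(a), with probability at least $1-48\epsilon$, both $L_n$ and $L_n^*$ are at least $1/2$ on half of the prior mass of $B_n(\epsilon)$. The overlap of $F_n$ and $F_n^*$ is then at least $\mu[B_n(\epsilon)]/(4\max(m_n,m_n^*))$. Hence the relative parameters of their Gaussian approximations $G_n,G_n^*$ are bounded in probability.

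By Fubini's theorem there are nonrandom $\Psi_n=\mathcal N(\theta_n,\delta_n\delta_n')$ relative to which the parameters of $G_n^*$ are bounded by a fixed constant with probability at least $1/2$. By independence, the parameters of $G_n$ relative to $\Psi_n$ are bounded in probability. Thus (2.2) holds with $\theta_n$ in place of $\theta$, and $\Psi_n\bowtie\bar F_n\bowtie Q_n$. Consistency gives $\theta_n\to\theta$ and $\delta_n\to0$. By Lemma 4(b), the expansion (6.1) holds around $\theta_n$.

Fix an integer $l$. By (4.1) and (4.2), $\Psi_{ln}\bowtie\Psi_n$. Split $ln$ observations into $l$ blocks, and apply (6.1) to the whole sample and to each block. Comparison of the quadratic terms gives
$$\delta_n'\Big(\Gamma_{ln}-\sum_{i\le l}\Gamma_n^{(i)}\Big)\delta_n\to0\quad\text{in probability}.$$

Choose $\sigma>0$ and $M$ such that $\sigma I\le\delta_n'\Gamma_n\delta_n\le MI$ with probability at least $7/8$ for large $n$. With probability at least $3/4$, half of the blocks or more satisfy this. So $\delta_n'\Gamma_{ln}\delta_n\ge(\sigma l/3)I$ with probability at least $2/3$ for large $n$. Together with the upper bound at the index $ln$, this yields $\|\delta_n^{-1}\delta_{ln}\|^2\le3M/(\sigma l)$.

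Choose $l$ so that this is at most $1/4$. Since $\delta_n^{-1}(\theta_n-\theta_{ln})$ is bounded, the series
$$\delta_n^{-1}(\theta_n-\theta)=\sum_{i\ge0}\delta_n^{-1}(\theta_{l^in}-\theta_{l^{i+1}n})$$
is dominated by a fixed geometric series. This proves (2.2). ∎

We do not characterize the points where doubling fails and the posterior is approximately Gaussian without any rate.

## 7. The case of nonrandom covariances

When the covariances are nonrandom, (D3) can be dispensed with. The theorem holds for the posterior exactly when the prior doubles and $Q_n$ is itself approximately Gaussian.

**Theorem 3.** *There is a $\mu$-null set outside which, for every rate $\delta_n$, the following are equivalent.*

*(i) There are statistics $T_n$, with $\delta_n^{-1}(T_n-\theta)$ bounded in probability, such that $\|F_n-\mathcal N(T_n,\delta_n\delta_n')\|\to0$ in probability.*

*(ii) Condition (D1) holds and $\|Q_n-\mathcal N(\theta,4\delta_n\delta_n')\|\to0$.*

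*When they hold, $\delta_n^{-1}(T_n-\theta)$ converges in distribution to $\mathcal N(0,I)$.*

*Proof that (ii) implies (i).* Consider the Borel set of points $t$ that satisfy (D1) and $\inf_\Sigma\|Q_{t,n}-\mathcal N(t,\Sigma)\|\to0$, the infimum being over positive definite matrices. By Egorov's theorem it is, up to a null set, a countable union of Borel sets $W$, each contained in some $K_c$, on which the convergence is uniform. Include these sets in the class $\mathcal C$ of Lemma 4.

Let $\theta\in W$ be non-exceptional and satisfy (ii). Then (D2) holds. As in the proof of Theorem 1 we get (E2), and also $\Phi_n(W)\to1$. Put $H_n^2(u,v)=nh^2(\theta+\delta_nu,\theta+\delta_nv)$.

Take any $t_n=\theta+\delta_nu_n\in W$ with $H_n(0,u_n)$ bounded. By (4.1) and (4.2), $Q_{t_n,n}\bowtie Q_n\bowtie\Phi_n$. Compare the density of $Q_{t_n,n}$ with that of its Gaussian approximation, using (E2). There are numbers $c_n$ and matrices $M_n$ such that
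$$H_n^2(u_n,v)-c_n-(v-u_n)'M_n(v-u_n)\to0\quad\text{in measure}.\tag{7.1}$$

For $u_n=0$ we may take $M_n=I/8$. In that case $c_n\to0$. Indeed $H_n^2\ge0$, and by (D1) and (D2) each set $\{v:H_n(0,v)\le\epsilon\}$ has $\gamma$ measure bounded away from zero. Thus $H_n^2(0,v)\to|v|^2/8$ in measure. Since $u_n$ was arbitrary, (7.1) holds uniformly over sets of values of $u$ whose $\gamma$ measure is as close to one as we wish.

Take generic nodes $(u_j)$ and $(v_i)$ for interpolation by quadratics, with Lagrange polynomials $a_j$ and $b_i$. Apply (7.1) in each variable, using the symmetry of $H_n$. This gives
$$H_n^2(u,v)-\sum_{i,j}a_j(u)b_i(v)H_n^2(u_j,v_i)\to0$$
in measure, jointly in $u$, $v$ and the nodes.

From any subsequence extract one along which this convergence, and that of $H_n^2(0,\cdot)$, hold almost everywhere. Fix non-exceptional nodes. The numbers $H_n(u_j,v_i)$ are bounded by the triangle inequality. So, along a further subsequence, $H_n^2$ converges almost everywhere to a polynomial $\omega(u,v)$.

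The triangle inequality also gives $\big|8\omega-|u|^2-|v|^2\big|\le2|u||v|$. Hence $8\omega=|u|^2+|v|^2-2u'Av$ for some matrix $A$. By (7.1), $\omega(u,v)=\omega(u,2u-v)$, which forces $A=I$.

The rest is a variant of the usual argument with square roots of densities (Le Cam 1986b). Let $\xi_n(u)=\sqrt n(\sqrt{p_{\theta+\delta_nu}}-\sqrt{p_\theta})$. For almost all $u,v$ we have $\|\xi_n(u)\|_2^2\to|u|^2/4$ and $\langle\xi_n(u),\xi_n(v)\rangle\to u'v/4$. Let $u\mapsto u'\eta_n$ be the linear map that agrees with $\xi_n$ on a generic basis. Then $\int\eta_n\eta_n'\,d\nu\to I/4$, and $\|\xi_n(u)-u'\eta_n\|_2\to0$ for almost every $u$.

Given $\epsilon>0$, choose finitely many such points $z_i$ with $\min_iz_i'y\le-2|y|/\epsilon$ for all $y$. Since $\xi_n\ge-\sqrt{np_\theta}$,
$$\int_{|\eta_n|>\epsilon\sqrt{np_\theta}}|\eta_n|^2d\nu\le\epsilon^2\sum_i\|\xi_n(z_i)-z_i'\eta_n\|_2^2\to0 .$$
This is Lindeberg's condition, and it also disposes of the set $\{p_\theta=0\}$.

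The variables $U_j=(\xi_n(u)/\sqrt{np_\theta})(X_j)$ therefore satisfy $\max_j|U_j|\to0$ and $\sum U_j^2\to|u|^2/4$ in probability, while $nEU_1\to-|u|^2/8$. Consequently, for almost every $u$,
$$\log L_n(\theta+\delta_nu)=2\sum_j\log(1+U_j)=u'S_n-\tfrac12|u|^2+o_P(1).$$
Here $S_n$ is the centered sum of the $2(\eta_n/\sqrt{np_\theta})(X_j)$, and it tends in distribution to $\mathcal N(0,I)$.

The initial subsequence was arbitrary, so (5.3) holds and Theorem 1 applies. Comparison with (6.1) gives $\delta_n'\Gamma_n\delta_n\to I$ and, along the subsequences, $\delta_n^{-1}(T_n-\theta)-S_n\to0$ in probability. This proves (i) and the last assertion of the theorem.

*Proof that (i) implies (ii).* By Theorem 1 and its proof, (D1), (D2) and (E2) hold. By (6.1), Proposition 2 and Lemma 2,
$$\log L_n(\theta+\delta_nu)=c_n+u'S_n-\tfrac12|u|^2+o(1),$$
where $(c_n,S_n)$ is bounded in probability. From any subsequence extract one along which $(c_n,S_n)$ tends in distribution to some $(c,S)$, the ratio $w_n/Z_n$ converges, and the remainder tends to zero in probability for almost every $u$.

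The values of $\log L_n$ at $k+1$ generic points form a sum of $n$ i.i.d. vectors. Hence $(c,S)$ is infinitely divisible; let $\Pi$ be its Lévy measure. Put $\psi(u)=\log Ee^{(c+u'S)/2}$. The variables $\sqrt{L_n}$ are uniformly integrable and have expectation $(1-h^2)^n$. Therefore
$$H_n^2(0,u)\to\omega(u):=\tfrac14|u|^2-\psi(u)\quad\text{almost everywhere}.$$
In particular $\psi(u)\le|u|^2/4$, and by Fatou's lemma this holds for all $u$.

The Lévy-Khintchine formula is valid at real arguments where the exponential moment is finite (Sato 1999, Theorem 25.17). It gives
$$\psi(u)+\psi(-u)-2\psi(0)\ge2\int e^{y/2}\big[\cosh(u'x/2)-1\big]\,\Pi(dy,dx).$$
The left side grows at most quadratically. So $\Pi$ is carried by $\{x=0\}$, and $\omega$ is a quadratic.

By (E2), the local densities of $Q_n$ converge in measure to a multiple of $e^{-\omega}$. By (D2) no mass is lost. Hence $Q_n$, in local coordinates, converges in norm to a nondegenerate Gaussian measure.

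This Gaussian measure is centered. To see it, fix an integer $l$. In the coordinates given by $\delta_n$, the measures $Q_{ln}$ converge to the Gaussian measure with density proportional to $e^{-l\omega}$. By (D2), the overlap of $Q_m$ with its reflection through $\theta$ has a positive lower limit as $m\to\infty$. A nonzero center would contradict this for large $l$.

Thus (ii) holds for some rate $\tilde\delta_n$. By the first part, so does (i). The two Gaussian approximations to $F_n$ are asymptotically equal, which forces $(\delta_n^{-1}\tilde\delta_n)(\delta_n^{-1}\tilde\delta_n)'\to I$. Hence (ii) holds for $\delta_n$. ∎

**Corollary.** *Let $k=1$, let $\mu$ be absolutely continuous, and let distinct parameters give distinct distributions. Then (i) holds at $\mu$-almost every $\theta$ such that*
$$h(\theta,\theta+ut)/h(\theta,\theta+t)\to|u|\quad\text{as }t\downarrow0,\text{ for every real }u.$$
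*The rate is determined by $8nh^2(\theta,\theta+\delta_n)\to1$.*

*Proof.* We may assume that $\theta$ is a Lebesgue point of $f$ with $f(\theta)>0$. Regular variation provides $\delta_n$ and gives $H_n^2(0,u)\to u^2/8$. Potter's bounds give $H_n^2(0,u)\ge C|u|$, for some $C>0$, whenever $|u|\ge1$ and $\theta+\delta_nu$ lies in a small fixed interval around $\theta$. Take this interval with rational endpoints. Then (ii) holds for the prior conditioned on it. Apply Theorem 3 to these countably many priors. By identifiability and the proof of Lemma 4(a), the posterior mass of the interval tends to one almost everywhere on it. ∎

No derivative is required here. For example, translates of the triangular density satisfy the hypothesis with $\delta_n=(n\log n)^{-1/2}$.

Finally, one cannot replace (D3) in Theorem 1 by any condition on the prior and the Hellinger distances. Take a prior on the line with a bounded, continuous, positive density, and consider two families.

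In the first, one observes $(\sigma,\theta+\sigma Z)$, where $Z,Z'$ are independent standard normal variables and $\sigma=|Z'|$. The likelihood has exactly Gaussian shape, with precision $\Gamma_n=\sum_j\sigma_j^{-2}$. Since $Ee^{-z/\sigma^2}=e^{-\sqrt{2z}}$, the variable $\Gamma_n/n^2$ has the law of $\sigma^{-2}$. Every point is a Bernstein-von Mises point with rate $1/n$, and
$$1-h^2(s,t)=Ee^{-(s-t)^2/(8\sigma^2)}=e^{-|s-t|/2}.$$

In the second, $p_\theta(x)=e^{-(x-\theta)}$ for $x>\theta$. The Hellinger distances are exactly the same, so (D1) and (D2) hold. However, $\Delta(s,t)$ is undefined with probability at least $1-e^{-1/n}$ when $s>\theta+1/n$. Thus (D3) fails, and the posterior is asymptotically exponential.

The first family is a fixed i.i.d. model that is locally asymptotically mixed normal but not locally asymptotically normal. Le Cam (1986a) closes by noting the lack of a natural example of this kind. It is the stable case of his own infinitely divisible construction, and the mechanism is familiar from regression with regressors of infinite variance.
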